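# Second-Order Learning from Sparse Patterns in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order stochastic gradient descent (SGD) processes a sparse pattern in time proportional to its number of nonzero coefficients, but it can be arbitrarily slow on ill-conditioned data. Second-order SGD ignores the conditioning, but its rescaling matrix is dense. We show that both advantages can be had together. For any collection of patterns with a bounded number of nonzeros, the inverse Hessian can be replaced by a short list of rescaling matrices with sparse factors, computable in almost linear time. SGD with these matrices reaches excess error $\varepsilon$ in dimension $d$ in time $(d/\varepsilon)^{1+\delta}$ for well-specified regression, and $(d/\varepsilon^2)^{1+\delta}$ for the hinge and logistic losses against linear scores of bounded variance. Here $\delta>0$ is arbitrary, the distribution of the patterns is arbitrary, and the conditioning contributes only a polylogarithmic factor. The exponents are optimal up to $\delta$. The predictor is piecewise linear. The same result for a linear predictor would solve general sparse linear systems in almost linear time.

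**Keywords:** stochastic gradient descent, sparsity, preconditioning, improper learning

## 1. Introduction

Large scale learning algorithms are judged by the time they need to reach a given test error (Bottou and Bousquet, 2008). Bordes, Bottou and Gallinari (2009) examined two ways to shorten this time. Sparse patterns make each iteration cheap, and second-order information reduces the number of iterations. They noted that the two conflict, because sparse patterns rarely have a sparse inverse Hessian. Their SGD-QN algorithm, later corrected (Bordes et al., 2010), compromises on a diagonal rescaling matrix. We ask whether a compromise is necessary.

Several lines of work bear on this question. *Averaged SGD* is asymptotically efficient (Polyak and Juditsky, 1992), but its finite sample bounds grow polynomially with the norm of the solution or with the condition number, even after acceleration (Bach and Moulines, 2013; Jain et al., 2018). *Diagonal rescaling* can be learned online (Duchi et al., 2011; Zhang et al., 2026) or nearly optimized (Jambulapati et al., 2023), but it cannot separate two nearly collinear features. *Sketched Newton methods* have sparse updates (Luo et al., 2016), and correct only as many directions as they store. *Memory lower bounds* indicate that second-order behavior has a real price for dense patterns (Sharan et al., 2019).

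*Linear system solvers* come closest to our goal. They run in nearly linear time for special patterns with two nonzeros (Spielman and Teng, 2004; Daitch and Spielman, 2008), but slightly richer patterns already encode arbitrary systems (Kyng and Zhang, 2017). In general one can sample about $d$ patterns (Cohen et al., 2015) and run $d$ conjugate gradient steps, at a cost of order $d^2$. See Kelner (2026) for bit complexity. To our knowledge, even with three nonzeros per pattern, no subquadratic learning time was known without a polynomial dependence on the conditioning.

We make two contributions.

1. We prove that every set of sparse patterns splits into a few pieces, each with a sparsely factored rescaling matrix that is nearly as good as an inverse Hessian.
2. We derive a single pass algorithm whose cost per example is almost that of first-order SGD and whose sample complexity is almost that of second-order SGD.

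The algorithm keeps one parameter vector per piece and never solves the original optimization problem. Daniely et al. (2013) also exploit the freedom to return a nonlinear predictor on sparse patterns, in the different setting of the zero-one loss.

Section 2 states the results. Sections 3 and 4 describe the combinatorial and algebraic halves of the construction, and Section 5 gives the learning algorithm. The main proofs are in the appendices.

## 2. Analysis

### 2.1 SGD with Sparse Patterns

A *pattern* is a vector $x\in[-1,1]^d$ with at most $s$ nonzero coefficients. Fix $s\ge2$ and $\delta>0$, and let $n\ge\max(d,4)$, $d\ge s$ and $0<\lambda\le1$. We count exact operations on real numbers, including square roots and random draws. Logarithms are in base two.

An *overhead* is a quantity
$$\Lambda=C\,n^{\delta}\log^{C}(2/\lambda),\qquad C=C(s,\delta).$$
Since $\delta$ is arbitrary, fixed powers of overheads and of $\log n$ can be absorbed into one overhead by starting from a smaller $\delta$.

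For a loss $\ell$ and a rescaling matrix $B$, the SGD update is
$$w\leftarrow w-\eta\,\ell'(w^\top x,y)\,Bx. \tag{1}$$
If $B=\Psi^\top\Psi$ and $w=\Psi^\top u$, then (1) is first-order SGD on $u$ with the pattern $\Psi x$. It is therefore cheap whenever $\Psi$ has sparse columns.

The usual analysis of (1) involves two quantities, $w^\top B^{-1}w$ and $\mathbb E\,x^\top Bx$. Let
$$H=\lambda\,\mathrm{Id}+\mathbb E\,xx^\top$$
be the Hessian of regularized least squares. The ideal choice $B=H^{-1}$ makes the first quantity equal to $w^\top Hw$ and the second at most $d$. A good substitute should thus satisfy $B\succeq H^{-1}$ while keeping $x^\top Bx$ close to $d$.

### 2.2 A Few Sparse Factors Replace the Inverse Hessian

Repeated patterns in a sample are treated as distinct elements. For a set $\Omega$ of patterns, write $H_\Omega=\lambda\,\mathrm{Id}+|\Omega|^{-1}\sum_{x\in\Omega}xx^\top$.

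**Theorem 1** *Given any $n$ patterns, a randomized algorithm runs in time $n\Lambda$ and, with probability at least $1-1/n$, returns a partition of the patterns into nonempty sets $S_1,\dots,S_P$ with $P\le\Lambda$, subsets $\Omega_p\supseteq S_p$ of the sample, and matrices $\Psi_p$ with $d$ columns, such that:*

*(i) each column of $\Psi_p$ has at most $\Lambda$ nonzeros, of magnitude at most $\Lambda\sqrt{n/\lambda}$;*

*(ii) $\Psi_p^\top\Psi_p\succeq H_{\Omega_p}^{-1}$;*

*(iii) $\|\Psi_px\|^2\le\Lambda d$ for every $x\in S_p$.*

Let $\hat H$ be the matrix $H_\Omega$ of the whole sample, and set $\Psi'_p=\sqrt{n/|\Omega_p|}\,\Psi_p$. Since $(|\Omega_p|/n)H_{\Omega_p}\preceq\hat H$, we obtain a direct comparison with the ideal matrix.

**Corollary 2** *The matrices $B_p=\Psi_p'^\top\Psi'_p$ satisfy*
$$B_p\succeq\hat H^{-1}\ \text{ for all }p,\qquad \frac1n\sum_{x}\min_p\,x^\top B_px\le\Lambda^2d .$$

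### 2.3 Time to Reach a Test Error

**Theorem 3** *The algorithm of Section 5 reads $2n$ independent examples from an arbitrary distribution, runs in time $n\Lambda$, and returns a predictor $\hat f$ that can be evaluated in time $\Lambda$. The following bounds hold conditionally on an event of probability at least $1-2/n$.*

*(a) Let $\ell(\cdot,y)$ be convex, nonnegative and 1-Lipschitz, with $\ell(0,y)\le1$. For every $w\in\mathbb R^d$,*
$$\mathbb E\,\ell(\hat f(x),y)-\mathbb E\,\ell(w^\top x,y)\le\Lambda\,(1+w^\top Hw)\sqrt{d/n}.$$

*(b) If $|y|\le1$ and $\mathbb E[y\mid x]=w_*^\top x$, then*
$$\mathbb E\,(\hat f(x)-w_*^\top x)^2\le\Lambda\,(1+\lambda\|w_*\|^2)\,d/n.$$

To compete with parameter vectors of norm at most $R\ge1$, take $\lambda=R^{-2}$. Then $w^\top Hw\le1+\mathbb E(w^\top x)^2$, and $R$ enters only through a power of its logarithm.

Part (a) covers the hinge and logistic losses. It also handles the squared loss and the squared hinge loss when $|y|\le1$. Extend the loss linearly outside $[-1,1]$ and clip $\hat f$ to this interval. The extended loss is Lipschitz, and it lies between the loss of the clipped score and the original loss. For the squared loss, the best $w$ in a ball around the origin has $\mathbb E(w^\top x)^2\le4$, so no assumption on the scores is needed.

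The rates $\sqrt{d/n}$ and $d/n$ are the standard minimax rates for patterns uniform on the coordinate vectors. Up to the overhead, our running time is therefore the time needed to read the necessary examples.

| Algorithm | Examples | Total time |
|---|---|---|
| First-order averaged SGD | $(d+R^2)/\varepsilon$ | $(d+R^2)/\varepsilon$ |
| Online second-order updates | $d/\varepsilon$ | $d^3/\varepsilon$ |
| Row sampling and conjugate gradients | $d/\varepsilon$ | $d/\varepsilon+d^2$ |
| Theorem 3(b) | $(d/\varepsilon)^{1+\delta}$ | $(d/\varepsilon)^{1+\delta}$ |

Table 1: Cost of reaching excess error $\varepsilon$ in setting (b) with $\|w_*\|\le R$ and fixed $s$. Polylogarithmic factors are omitted.

### 2.4 Why Several Parameter Vectors

A learner that returns one parameter vector is also a linear system solver.

**Proposition 4** *Suppose that in setting (b), whenever $\|w_*\|\le R$, a learner returns in time $t$ and with probability at least $1/2$ a vector $\hat w$ with $\mathbb E_x((\hat w-w_*)^\top x)^2\le1/8$. Let $A$ be a $d\times d$ matrix whose rows are patterns, with $\sqrt d\,\|A^{-1}\|\le R$. Then $Av=b$ can be solved to residual $\varepsilon\|b\|$ in expected time $O((t\log d+d)\log(2/\varepsilon))$.*

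**Proof** Let $r$ be the current residual. Draw row $a_i$ with probability $\pi_i=\frac12(1/d+r_i^2/\|r\|^2)$, and present $x=a_i/\sqrt{2d\pi_i}$ with $y=r_i/(\|r\|\sqrt{2\pi_i})$. This is an instance of (b) with $w_*=\sqrt d\,A^{-1}r/\|r\|$. The error of $\hat w$ equals $\|A(\hat w-w_*)\|^2/(2d)$. If it is at most $1/8$, adding $\|r\|\hat w/\sqrt d$ to $v$ halves the residual. Accept the update only when the residual is halved, and repeat. ∎

## 3. Splitting the Patterns into Cells

For each pattern, designate exactly $s$ coordinates that include its support. Suppose the $d$ coordinates are divided into $s$ classes, called *slots*. A pattern is *slotted* if it has one designated coordinate $i_j(x)$ in each slot $j\in[s]$. A random division makes each pattern slotted with probability $s!/s^s\ge e^{-s}$, as in color coding (Alon et al., 1995).

Two extreme situations are easy. If the indices in different slots are nearly independent, one expects few ill-conditioned directions, as in rank bounds for design matrices (Barak et al., 2011). If the indices determine each other, the problem falls apart into small independent problems. The difficulty is that each subset of slots may behave differently.

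A *cell system* on a set $\Omega$ of slotted patterns gives, for each nonempty $J\subseteq[s]$, a partition of $\Omega$ into *$J$-cells*. The $\{j\}$-cells must be the level sets of $i_j$, and each $I$-cell must lie in a $J$-cell when $I\subseteq J$. A cell system restricts to any subset of $\Omega$.

The finest cell system consists of the *$J$-components*. These are the connected components obtained by linking patterns that share a designated coordinate in a slot of $J$.

Given numbers $m_J$, let $E_J(x,x')=1/m_J$ if $x$ and $x'$ lie in the same $J$-cell, and $0$ otherwise.

**Definition 5** *A set $\Omega$ with a cell system and numbers $m_J$ is $(k,\rho)$-regular if, for all nonempty $I,I',J\subseteq[s]$:*

*(R1) every $J$-cell has at most $m_J$ elements;*

*(R2) there are at most $2\rho|\Omega|/m_J$ $J$-cells;*

*(R3) $(E_IE_{I'}E_I)^{2k}(x,x)\le\rho/m_{I\cup I'}$ for all $x\in\Omega$.*

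Under (R1), each $E_J$ is positive semidefinite, has nonnegative entries, and has row sums at most one. Condition (R3) says that a short walk alternating between $I$-cells and $I'$-cells spreads widely within its $(I\cup I')$-cell.

**Lemma 6** *Fix $0<\alpha\le1/10$ and an integer $k\ge2$. Let $n$ be large enough and $\rho=n^{(1-\alpha)^{k-1}}$. Given a nonempty set $\Omega_0$ of at most $n$ slotted patterns, one can find a $(k,\rho)$-regular subset of size at least $\frac12n^{-6\alpha2^s}|\Omega_0|$, in time $O(n^{1+3\alpha})$ and with probability at least $1-n^{-3}$.*

The proof builds on the link between slowly spreading walks and small nonexpanding sets (Arora et al., 2010). Dvir et al. (2014) use a related clustering for sparse real linear relations. What matters below is that the exponent of $\rho$ decays exponentially in $k$, while the retained fraction does not depend on $k$.

## 4. Building the Sparse Factors

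Fix a $(k,\rho)$-regular set $\Omega$ with $N$ elements.

### 4.1 Attaching the Regularization to the Examples

Bordes et al. (2009) treat the regularization term as a special example. We give a share of it to every example. For $S\subseteq\Omega$, define $A_S:\mathbb R^d\to(\mathbb R^{s+1})^S$ by
$$(A_Sw)(x)=\big(w^\top x,\ \sqrt\lambda\,w_{i_1(x)},\dots,\sqrt\lambda\,w_{i_s(x)}\big),\qquad\|w\|_S=\|A_Sw\|.$$
We write $w\equiv w'$ on $S$ when $A_Sw=A_Sw'$. This means that $w$ and $w'$ agree on all designated coordinates of $S$.

Let $W_J$ be the space of vectors supported on the slots in $J$, and let $w^{(j)}$ be the part of $w$ in slot $j$. Comparing the two sides one pattern at a time gives
$$\|w^{(j)}\|_S\le\sqrt{2/\lambda}\;\|w\|_S\qquad\text{for every }S. \tag{2}$$
Splitting $w$ by slots can thus inflate its norm by a factor of order $\lambda^{-1/2}$. We seek a redundant splitting that inflates it only by a constant, that is, a stable decomposition in the sense of multilevel methods (Xu, 1992).

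### 4.2 Flat Dictionaries

A symmetric matrix $F$ on $(\mathbb R^{s+1})^S$ has entries $F(x,x')$ that are $(s+1)\times(s+1)$ matrices. We call it *$(I,L)$-flat* if:

- $0\preceq F\preceq\mathrm{Id}$;
- $F(x,x')=0$ when $x$ and $x'$ lie in different $I$-cells;
- $\|F(x,x)\|\le L/m_I$ for all $x$.

Positive semidefiniteness then gives
$$\|F(x,x')\|\le L\,E_I(x,x'). \tag{3}$$

A vector of $\mathbb R^d$ is *attached* to the $I$-cell $C$ if it is supported on $\{i_j(x):x\in C,\ j\in I\}$. Its image under $A_S$ vanishes outside $C$.

A *block of type $I$* is a matrix $\Phi_a$ each of whose columns is attached to an $I$-cell. It is *$L$-flat on $S$* if it has at most $L$ columns per cell and $(A_S\Phi_a)(A_S\Phi_a)^\top$ is $(I,L)$-flat. This property passes to subsets of $S$. A *dictionary* $\Phi$ is a horizontal concatenation of blocks.

The next lemma says that a product which involves every slot of $J$ has nearly low rank in each $J$-cell.

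**Lemma 7** *Let $l\ge1$, $0<\tau\le1$ and $L\ge\max(\rho,\tau^{-2})$. For $a=0,\dots,l$, let $F_a=U_aU_a^\top$ be $(I_a,L)$-flat on a set $S$ contained in one $J$-cell, where $J=I_0\cup\dots\cup I_l$. Then $U_0^\top F_1\cdots F_{l-1}U_l$ has at most $(s+1)L^{2(9k)^l}$ singular values larger than $\sqrt{(l+1)\tau}$.*

### 4.3 A Stable Decomposition

Set $T=\lceil\log(2s/\sqrt\lambda)\rceil$, $\zeta=(s(T+2))^{-s}$ and $\Xi=\rho/\zeta$.

**Proposition 8** *For $h=1,\dots,s$ there are an integer $M_h$ and a polynomial $e_h$, depending only on $s$ and $h$, with the following property. Let $L_h=\Xi^{e_h(k)}$, and suppose that $\rho$ exceeds both $\log n$ and a constant depending on $s$. Given $S\subseteq\Omega$ and $J\subseteq[s]$ with $|J|=h$, one can compute $S'\subseteq S$ and a dictionary $\Phi$ such that:*

*1. $|S\setminus S'|\le(s(T+2))^{h-1}\zeta N$;*

*2. $\Phi$ has at most $M_h$ blocks, all $L_h$-flat on $S'$ and with types contained in $J$;*

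*3. every $w\in W_J$ satisfies $w\equiv\Phi u$ on $S'$ for some $u$ with $\|u\|\le M_h\|w\|_S$.*

*The computation takes time $O(nL_s^4)$ and succeeds with probability at least $1-n^{-3}$.*

The proof repeatedly halves the cost of a splitting. A costly splitting nearly cancels. Inclusion-exclusion writes this cancellation as a sum of cancellations within proper subsets of $J$, plus terms that involve all of $J$. Induction handles the former, and Lemma 7 confines the latter to a few directions per cell.

The separation into partial and fully connected terms is borrowed from the Weinberg–van Winter approach to many-body spectra (Reed and Simon, 1978, Section XIII.5). Flatness is maintained by discarding patterns of high leverage, as in outlier removal (Dunagan and Vempala, 2004). In item 3 the norm is measured on $S$ while the identity is required only on $S'$. This is why discarding patterns never invalidates earlier work.

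## 5. Piecewise Second-Order SGD

Lemma 6 and Proposition 8 produce one piece of Theorem 1. Repeating them on the remaining patterns produces the others. No labels are used. Figure 1 then routes each new example to the factor that suits it best and performs update (1) there.

> 1. Compute $\Psi_1,\dots,\Psi_P$ from the first $n$ patterns. In setting (a), replace each $\Psi_p$ by $\Psi'_p$.
> 2. Set $u_p=\bar u_p=0$ for all $p$.
> 3. For $t=1,\dots,n$, read a new example $(x,y)$ and do the following.
>    - Let $p=\arg\min_{p'}\|\Psi_{p'}x\|$ and $\psi=\Psi_px$. If $\|\psi\|^2>\Gamma$, *reject* $x$ by setting $\psi=0$.
>    - Let $g=\ell'(u_p^\top\psi,y)\,\psi$.
>    - Set $u_p\leftarrow u_p-\eta g$ and $\bar u_p\leftarrow\bar u_p-\eta(1-t/n)g$.
> 4. Return $\hat f(x)=\bar u_p^\top\psi$, with $p$ and $\psi$ computed from $x$ as in step 3.

Figure 1: Piecewise second-order SGD. Ties go to the smallest index.

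In setting (a) we take $\Gamma=9n$ and $\eta=1/\sqrt{nd}$. In setting (b) we take $\ell(v,y)=\frac12(v-y)^2$, $\Gamma=9\Lambda_0d$ and $\eta=1/(4\Gamma)$, where $\Lambda_0$ is the overhead of Theorem 1. The final $\bar u$ is the average of the first $n$ iterates. Each iteration touches $O(s\Lambda_0^2)$ numbers.

## 6. Conclusion

For patterns of bounded sparsity, second-order sample complexity and first-order iteration cost are compatible, up to an arbitrarily small power of the sample size and polylogarithmic factors. Learning then takes almost linear time, although no comparable bound is known for the associated optimization problem.

The result concerns exponents. Its constants grow very quickly with $s$, it assumes exact arithmetic, and it stores the first $n$ patterns, so we do not propose it as a practical replacement for SGD. Two questions remain open: whether the dependence on $s$ can be made polynomial, and whether the dependence on the variance of the scores in Theorem 3(a) can be made logarithmic.

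## Appendix A. Proof of Lemma 6

We first show how to split the cells when a walk stops spreading.

**Lemma 9** *Let a cell system on $\Omega$ satisfy (R1), with $N=|\Omega|\le n$. Let $Q=E_IE_{I'}E_I$, $1\le t\le k$, $\sigma>0$ and $2/\sqrt n\le\theta\le1$. Suppose that*
$$Q^{2t}(x,x)\le1/\sigma\ \text{ for all }x,\qquad\operatorname{tr}Q^{2t+2}\ge\theta N/\sigma .$$
*Put $b=\lceil\log n\rceil$ and $\gamma=\theta^2/(1024\,b(b+1))$. In time $O(nb^2/\gamma)$ and with probability at least $1-n^{-4}$, one can find a subset of at least $\gamma N/4$ patterns whose $(I\cup I')$-components have size at most $4\sigma/\gamma^2$.*

**Proof** Let $v_x$ and $v'_x$ be the rows of $\sqrt\sigma\,Q^t$ and $\sqrt\sigma\,E_{I'}Q^t$. They are nonnegative and have norm at most one. The vector $v_x$ depends only on the $I$-cell of $x$, and $v'_x$ only on its $I'$-cell.

Since the rows of $Q^t$ agree within $I$-cells, $E_IQ^t\le Q^t$ entrywise. Using also $0\preceq Q\preceq\mathrm{Id}$,
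$$\sum_x\langle v_x,v'_x\rangle=\sigma\operatorname{tr}(Q^tE_{I'}Q^t)\ge\sigma\operatorname{tr}Q^{2t+1}\ge\theta N.$$
Let $\mu_x$ be the coordinatewise minimum of $v_x$ and $v'_x$. By Cauchy–Schwarz, $\langle v_x,v'_x\rangle\le\sqrt2\|\mu_x\|$, and hence $\sum_x\|\mu_x\|^2\ge\theta^2N/2$.

We color the cells with signed sums, as in heavy hitter sketches (Charikar et al., 2002). Name the patterns by distinct $b$-bit strings. Draw $a$ uniformly from $\{1,\frac12,\dots,2^{-b}\}$ and put $\pi=a^2/(32b)$. For each pattern $z$, independently let $\xi_z$ be a random sign with probability $\pi$, and zero otherwise.

The *color* of a vector $v$ is the string whose $l$-th bit is the value $e\in\{0,1\}$ that maximizes $|\sum_{z:z_l=e}\xi_zv(z)|$, with ties resolved to $0$. If $\xi_z\ne0$, let $G_z$ be the set of patterns $x$ such that $\mu_x(z)\ge a$ and both $v_x$ and $v'_x$ have color $z$. Otherwise let $G_z$ be empty. These sets are disjoint.

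Fix $a,x,z$ with $\mu_x(z)\ge a$, and condition on $\xi_z\neq0$. Remove the term $z$ from the $4b$ sums that define the two colors. Each sum then has mean zero and variance at most $\pi$. By Chebyshev's inequality, all of them are below $a/2$ in magnitude with probability at least $1/2$, and in that case $x\in G_z$. Therefore$$\mathbb E\sum_z|G_z|\ge\frac1{b+1}\sum_{x,z}\ \sum_{a\le\mu_x(z)}\frac{a^2}{64b}\ge\frac{\sum_x(\|\mu_x\|^2-1/n)}{256\,b(b+1)}\ge\gamma N.$$
The term $1/n$ accounts for entries below $2^{-b}$. The column sums of $Q^t$ are at most one, so $|G_z|\le\sqrt\sigma/a$ and $\mathbb E\sum_z|G_z|^2\le N\sigma$.

Keep the patterns whose two colors agree, group them by color, and discard groups larger than $4\sigma/\gamma^2$. At most $N\gamma^2/(4\sigma)$ groups are discarded. By Cauchy–Schwarz and Jensen's inequality, they contain at most $\gamma N/2$ elements of $\bigcup_zG_z$ in expectation. So at least $\gamma N/2$ patterns survive in expectation, and at least $\gamma N/4$ survive with probability at least $\gamma/4$.

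Two survivors that share a designated coordinate in a slot of $I\cup I'$ have the same color, which bounds the components. A trial takes $O(tb)$ products with $E_I$ or $E_{I'}$, each of cost $O(n)$. Run $O(b/\gamma)$ trials and keep the largest output. ∎

**Proof of Lemma 6** Put $g_t=n^{(1-\alpha)^{t-1}}$, so that $g_1=n$ and $g_k=\rho$, and put $\beta=1/(2k4^s)$. Start with $\Omega=\Omega_0$ and all $m_J=n$.

The algorithm runs in phases. A phase begins with $N_0$ patterns whose $J$-components have size at most $m_J$. It takes these components as cells and restricts them as patterns are deleted. It performs at most $k4^s$ tests. A passed test deletes at most $\beta N_0$ patterns, so at least $N_0/2$ remain until a test fails.

*Size test for $J$.* Let $X$ be the set of remaining patterns whose $J$-cell initially had fewer than $m_J/\rho$ elements. If $|X|\le\beta N_0$, delete $X$. Otherwise replace $\Omega$ by $X$, divide $m_J$ by $\rho$, and begin a new phase.

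*Walk tests for $(I,I')$.* Let $J=I\cup I'$, and let $Q=E_IE_{I'}E_I$ on the current set. For $t=1,\dots,k-1$, we enter test $t$ knowing that $Q^{2t}(x,x)\le g_t/m_J$ for all $x$. This is trivial for $t=1$. Such bounds survive deletions, because deletions only decrease the entries of powers of $Q$.

Multiply $Q^{t+1}$ by $O(\log n)$ Gaussian vectors. By Gaussian concentration, with probability at least $1-n^{-4}$ this gives, for every $x$, an estimate between $Q^{2t+2}(x,x)$ and twice that value. Let $X$ be the set of patterns whose estimate exceeds $g_{t+1}/m_J$. If $|X|\le\beta N_0$, delete $X$, which establishes the bound for $t+1$.

Otherwise Lemma 9 applies with $\sigma=m_J/g_t$ and $\theta=\beta g_t^{-\alpha}/2$. Since $g_t\ge\rho$ is at least a fixed positive power of $n$, for large $n$ we have $\gamma/8\ge g_t^{-3\alpha}$ and $4/\gamma^2\le g_t^{1/2}$. Pass to the subset from Lemma 9, divide $m_J$ by $g_t^{1/2}$, and begin a new phase.

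If all tests pass, (R1) and (R3) hold. At most $\rho N_0/m_J$ $J$-cells remain, which gives (R2).

A failed phase divides some $m_J$ by a factor $f\ge\sqrt\rho$ and retains a fraction at least $f^{-6\alpha}$ of its patterns. The set stays nonempty, so all $m_J$ stay at least one, and the product of the factors $f$ is at most $n^{2^s}$. This proves the size bound. It also shows that there are $O(1)$ phases, which gives the time and probability bounds. ∎

## Appendix B. Proofs of Lemma 7 and Proposition 8

### B.1 Proof of Lemma 7

Let $\Pi_l$ be the spectral projector of $F_l$ for eigenvalues above $\tau^2$. Since $\Pi_l\preceq\tau^{-2}F_l$, it is $(I_l,L^2)$-flat. Moreover $\|(\mathrm{Id}-\Pi_l)U_l\|\le\tau$.

Suppose that $\Pi_{a+1}$ is an $(I',L')$-flat projector, with $I'=I_{a+1}\cup\dots\cup I_l$ and $L'\ge L$. Let $\Pi_a$ be the spectral projector of $V=F_a\Pi_{a+1}F_a$ for eigenvalues above $\tau^2$. It is block diagonal over the $(I_a\cup I')$-cells, and
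$$\|(\mathrm{Id}-\Pi_a)F_a\Pi_{a+1}\|\le\tau,\qquad\Pi_a\preceq\tau^{-4k}V^{2k}.$$
Expand $V^{2k}(x,x)$ as a sum over closed walks, and apply (3) and (R3):
$$\|\Pi_a(x,x)\|\le\tau^{-4k}(L')^{6k}\frac{\rho}{m_{I_a\cup I'}}\le\frac{(L')^{9k}}{m_{I_a\cup I'}}.$$
It follows that $\Pi_0$ is $(J,L^{2(9k)^l})$-flat. Since $|S|\le m_J$, its trace, and hence its rank, is at most $(s+1)L^{2(9k)^l}$.

Put $Y=F_1\cdots F_{l-1}U_l$. All factors are contractions, so the errors add up to $\|(\mathrm{Id}-\Pi_0)F_0Y\|\le(l+1)\tau$. For $v$ in the kernel of $\Pi_0F_0Y$,
$$\|U_0^\top Yv\|^2=\langle Yv,F_0Yv\rangle\le(l+1)\tau\|v\|^2.$$
This kernel has codimension at most the rank of $\Pi_0$. ∎

### B.2 Two Subroutines

*Range finding* (Halko et al., 2011, Theorems 1.1 and 9.2, with Markov's inequality). Given a symmetric $D\times D$ matrix $K$ and an integer $r\ge2$, randomized subspace iteration returns, with probability at least $1-\chi$, an orthogonal projector $\Pi$ of rank at most $2r$ with
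$$\|(\mathrm{Id}-\Pi)K\|\le2\sigma_{r+1}(K).$$
Here $\sigma_{r+1}$ is the $(r+1)$-th largest singular value. The method uses $O(r\log(2D/\chi))$ products with $K$ and $O(Dr^2)$ further operations. If $D\le2r$, take $\Pi=\mathrm{Id}$.

*Trimming.* For each $J$-cell $C$, let $Z(C)$ be a space of vectors attached to $C$, of dimension at most $D_0$. Let $Z$ be the sum of these spaces, and let $L\ge2\Xi D_0$. Orthonormalize each $Z(C)$ for $\|\cdot\|_S$, dropping null vectors. This gives a block $\Phi_a$ of type $J$ such that each $z\in Z$ satisfies $z\equiv\Phi_au$ on $S$ with $\|u\|=\|z\|_S$.

By (R2), the projector $F=(A_S\Phi_a)(A_S\Phi_a)^\top$ has trace at most $2\rho ND_0/m_J$. Delete the patterns with $\operatorname{tr}F(x,x)>L/m_J$. There are at most $\zeta N$ of them, and the block is $L$-flat on the rest.

### B.3 Proof of Proposition 8

For $J=\{j\}$, apply trimming with $Z(C)$ spanned by the coordinate vector that defines $C$. This gives $M_1=1$ and $L_1=\Xi^2$.

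Now let $h\ge2$, and set
$$M=M_{h-1},\qquad L=L_{h-1},\qquad M'=sM,\qquad q=4^{s+1}M'M^2.$$

**The invariant.** We construct sets $S=S^0\supseteq S^1\supseteq\cdots$ and spaces $Z_t=\sum_CZ_t(C)$, where the vectors of $Z_t(C)$ are attached to the $J$-cell $C$. They do not depend on $w$. Every $w\in W_J$ will admit a splitting
$$w\equiv\sum_{j\in J}w_j+z\ \text{ on }S^t,\qquad w_j\in W_{J\setminus\{j\}},\quad z\in Z_t,\quad\sum_j\|w_j\|_{S^t}\le c_t\|w\|_S. \tag{4}$$
By (2), this holds for $t=0$ with $Z_0=\{0\}$ and $c_0=2^T$.

**One round.** Apply the induction hypothesis to $S^t$ and each $J\setminus\{j\}$. Let $S^{t+1}$ be the intersection of the resulting sets, and let $\Phi$ be the concatenation of the dictionaries. It has at most $M'$ blocks, whose types are proper subsets of $J$. By (4),
$$w\equiv\Phi u+z\ \text{ on }S^{t+1},\qquad\|u\|\le Mc_t\|w\|_S. \tag{5}$$
Write $A=A_{S^{t+1}}$ and $G=(A\Phi)^\top A\Phi/M'$, so that $0\preceq G\preceq\mathrm{Id}$.

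For $I\subseteq J$, let $D_I$ be the coordinate projector onto the blocks whose type is contained in $I$. Define
$$G_I=D_IGD_I,\qquad X_I=D_I(\mathrm{Id}-G_I)^q,\qquad K=\sum_{I\subseteq J}(-1)^{|J\setminus I|}X_I.$$
These matrices are symmetric, and they are block diagonal when the columns of $\Phi$ are grouped by $J$-cell. We have $\Phi X_Iu\in W_I$. Since $v(1-v)^{2q}\le1/q$ on $[0,1]$,
$$\|A\Phi X_Iu\|^2=M'\,u^\top G_I(\mathrm{Id}-G_I)^{2q}u\le M'\|u\|^2/q. \tag{6}$$

**The matrix $K$ has few large singular values.** Put $U_a=A\Phi_a$ and $F_a=U_aU_a^\top$. Expand each $X_I$ by the binomial formula, and then over sequences of blocks $a_0,\dots,a_l$ with $0\le l\le q$. A sequence occurs in $X_I$ exactly when all its types are contained in $I$, with a coefficient that does not depend on $I$.

The alternating sum defining $K$ therefore keeps only the sequences whose types have union $J$. These have $l\ge1$. Each contributes
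$$(-1)^l\binom ql(M')^{-l}\;U_{a_0}^\top F_{a_1}\cdots F_{a_{l-1}}U_{a_l}$$
in block position $(a_0,a_l)$. The number of sequences is bounded in terms of $s$, and their absolute coefficients sum to at most $2^qM'$.

Choose $\tau$ with $2^qM'\sqrt{(q+1)\tau}=1/(2\sqrt q)$, and apply Lemma 7 to each term. Since $L\ge\rho$ exceeds the constants involved, in each $J$-cell the matrix $K$ has at most
$$r=\lfloor L^{2(9k)^q+1}\rfloor$$
singular values above $1/(2\sqrt q)$. Range finding in each cell gives a projector $\Pi$, of rank at most $2r$ per cell, with
$$\|(\mathrm{Id}-\Pi)K\|\le1/\sqrt q. \tag{7}$$

**The cost contracts.** Define
$$Y=\frac1{M'}\sum_{l=0}^{q-1}(\mathrm{Id}-G)^l(A\Phi)^\top A .$$
Then $Y\Phi=\mathrm{Id}-X_J$ and $\|Yw\|\le q\|w\|_S/\sqrt{M'}$. By (5), $Y\Phi u=Yw-Yz$, so
$$u=Yw-Yz+Ku-\sum_{I\subsetneq J}(-1)^{|J\setminus I|}X_Iu.$$
Substituting into (5) gives, on $S^{t+1}$,
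$$w\equiv\Phi\big[Yw+(\mathrm{Id}-\Pi)Ku\big]-\sum_{I\subsetneq J}(-1)^{|J\setminus I|}\Phi X_Iu+\big[(\mathrm{Id}-\Phi Y)z+\Phi\Pi Ku\big]. \tag{8}$$

Set $Z_{t+1}=(\mathrm{Id}-\Phi Y)Z_t+\operatorname{range}(\Phi\Pi)$. This space contains the last bracket of (8). All maps involved preserve attachment to a $J$-cell, and the dimension grows by at most $2r$ per cell.

Split the first term of (8) by blocks, using $\sum_a\|A\Phi_av_a\|\le\sqrt{M'}\|v\|$ for any coefficient vector $v$. Each of these summands, and each $\Phi X_Iu$ with $I\subsetneq J$, lies in some $W_{J\setminus\{j\}}$. By (5), (6) and (7), the sum of their norms on $S^{t+1}$ is at most
$$q\|w\|_S+2^s\sqrt{M'/q}\,\|u\|\le(q+c_t/2)\|w\|_S.$$
Thus (4) holds with $c_{t+1}=q+c_t/2$, and $c_T\le2q+1$.

**The final dictionary.** Apply the induction hypothesis once more to obtain (5) with $t=T$. Then $\|u\|\le M(2q+1)\|w\|_S$, and
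$$\|z\|_{S^{T+1}}\le\|w\|_S+\sqrt{M'}\,\|u\|.$$
Trim $Z_T$ on $S^{T+1}$, let $S'$ be the remaining set, and append the resulting block to $\Phi$. This proves item 3 and bounds the number of blocks, with $M_h$ depending only on $s$ and $h$.

We have $\dim Z_T(C)\le2rT$ and $4\Xi rT\le\Xi^2r\le Lr$. Item 2 therefore holds with $L_h=L^{4(9k)^q}$. Since $q$ does not depend on $k$, the exponent $e_h(k)=4(9k)^qe_{h-1}(k)$ is a polynomial in $k$.

There are at most $s(T+1)$ recursive calls and one trimming. By induction the whole recursion performs at most $(s(T+2))^{h-1}$ trimmings, which proves item 1.

**Running time.** The whole recursion has at most $1/\zeta\le L_s$ rounds. In a cell $C$, the matrices $\Phi$ and $A\Phi$ have $O(L|C|)$ columns and nonzeros, so a product with $K$ or $\Phi Y$ costs $O(L|C|)$. Give each range finding call the failure probability $\chi=\zeta n^{-4}$. The numbers $L$, $rT$ and $\log(2D/\chi)$ are all $O(L_s)$, so a round or a trimming costs $O(nL_s^3)$. A union bound over rounds and cells completes the proof. ∎

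## Appendix C. Proof of Theorem 1

We may assume $\delta<1$. Choose $\alpha\le1/10$ with $6\alpha2^s\le\delta/4$. Then choose $k$ so large that
$$4e_s(k)(1-\alpha)^{k-1}\le\delta/4.$$
This is possible because $e_s$ is a polynomial. Write $M=M_s$ and $L=L_s$. Then $L^4\le Cn^{\delta/4}\log^C(2/\lambda)$.

If $n$ is below a constant depending on $s$ and $\delta$, one piece with a Cholesky factor of $\hat H^{-1}$ suffices. So assume that $n$ is large.

Consider the patterns not yet assigned to a piece. With probability at least $1-n^{-3}$, one of $O(\log n)$ random divisions into slots makes at least a fraction $e^{-s}/2$ of them slotted. Apply Lemma 6 to obtain a regular set $\Omega$ of size $N$. Apply Proposition 8 with $S=\Omega$ and $J=[s]$ to obtain $\Phi$ and $S'$, where $|S'|\ge N/2$. The next piece is $S_p=S'$, with $\Omega_p=\Omega$.

Let $D$ be the diagonal projector onto the coordinates designated by no pattern of $S'$. Set the corresponding rows of $\Phi$ to zero, which leaves $A_{S'}\Phi$ unchanged. Define
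$$\Psi_p=\begin{pmatrix}M\sqrt{2N}\;\Phi^\top\\ \sqrt{2/\lambda}\;D\end{pmatrix}.$$

*(i)* In each block, a given coordinate occurs only in columns attached to one cell. Hence $\Psi_p$ has at most $ML$ nonzeros per column. Each column $\phi$ of $\Phi$ has $\|\phi\|_{S'}\le1$, so its entries are at most $\lambda^{-1/2}$ in magnitude.

*(ii)* By item 3, every $w\in\mathbb R^d$ equals $\Phi u+Dw$ with
$$\|u\|^2\le M^2\|w\|_\Omega^2\le M^2N\,w^\top H_\Omega w.$$
Hence $w=\Psi_p^\top\tilde u$, where
$$\|\tilde u\|^2=\frac{\|u\|^2}{2M^2N}+\frac\lambda2\|Dw\|^2\le w^\top H_\Omega w.$$
Taking $w=H_\Omega^{-1}v$ gives $v^\top H_\Omega^{-1}v=\langle\Psi_pv,\tilde u\rangle\le\|\Psi_pv\|\,(v^\top H_\Omega^{-1}v)^{1/2}$, which is (ii).

*(iii)* There are at most $d$ cells of each type, so (R1) gives $m_I\ge N/d$. For $x\in S'$ we have $Dx=0$. For a block of type $I$, the number $\|\Phi_a^\top x\|^2$ is a diagonal entry of an $(I,L)$-flat matrix, so it is at most $Ld/N$. Thus $\|\Psi_px\|^2\le2M^3Ld$.

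Each piece removes at least a fraction $e^{-s}n^{-\delta/4}/8$ of the remaining patterns, so $P=O(n^{\delta/4}\log n)$. Each piece costs $O(n^{1+3\alpha}+nL^4)$ and fails with probability at most $3n^{-3}$. Stopping the algorithm when it exceeds its time budget makes the time bound unconditional. ∎

## Appendix D. Proof of Theorem 3

Let $\Lambda_0\ge1$ be the overhead of Theorem 1, taken to be an integer. We first show that the factors also suit new patterns.

Consider all lists of at most $\Lambda_0$ matrices with $d$ columns, at most $\Lambda_0$ nonzeros per column, and entries bounded by $\Lambda_0n/\sqrt\lambda$. For such a list put $\varphi(x)=\min_p\|\Psi_px\|$. We claim that, with probability at least $1-1/n$, every list satisfies
$$\Pr\{\varphi>3\}\le2\,\widehat{\Pr}\{\varphi>1\}+\Lambda_1d/n,\qquad\Lambda_1=O\big(\Lambda_0^2\log(n\Lambda_0/\lambda)\big), \tag{9}$$
where $\widehat\Pr$ is the frequency among the first $n$ patterns.

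After deleting zero rows, each matrix has at most $\Lambda_0d$ rows. Round its entries toward zero to multiples of $1/(s\Lambda_0)$. The resulting function $\tilde\varphi$ is within one of $\varphi$, so
$$\{\varphi>3\}\subseteq\{\tilde\varphi>2\}\subseteq\{\varphi>1\}.$$
There are $\exp(O(\Lambda_0^2d\log(n\Lambda_0/\lambda)))$ rounded lists. By the Chernoff bound, an event of probability $\mu$ has frequency below $\mu/2$ with probability at most $e^{-n\mu/8}$. A union bound proves (9).

Condition on (9) and on the success of Theorem 1. Let $\psi(x)$ consist of $P$ groups of coordinates, with the vector $\psi$ of Figure 1 in the selected group and zeros elsewhere. Step 3 is ordinary averaged SGD on $\psi(x)$, run on fresh examples.

For any $w$, define the comparison vector $u^w$ by $u^w_p=\Psi_p(\Psi_p^\top\Psi_p)^{-1}w$, using the factors of Figure 1. Then
$$\langle u^w,\psi(x)\rangle=w^\top x\ \text{ unless $x$ is rejected},\qquad\|u^w\|^2=\sum_pw^\top(\Psi_p^\top\Psi_p)^{-1}w. \tag{10}$$

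*Setting (a).* Apply (9) to the matrices $\Psi'_p/\sqrt v$ for $v\ge1$. By Corollary 2 and Markov's inequality,
$$\Pr\{\min_p\|\Psi'_px\|^2>9v\}\le2\Lambda_0^2d/v+\Lambda_1d/n.$$
Taking $v=n$ bounds the rejection probability by $\Lambda d/n$. Integrating over $1\le v\le n$ gives $\mathbb E_x\|\psi(x)\|^2\le\Lambda d$. Corollary 2 and (10) give $\|u^w\|^2\le P\,w^\top\hat Hw$.

Expanding the squared distance to $u^w$ along the iterations and using convexity gives the usual bound, for a fixed first stage:
$$\mathbb E\,\ell(\langle\bar u,\psi\rangle,y)-\mathbb E\,\ell(\langle u^w,\psi\rangle,y)\le\frac{\|u^w\|^2}{2\eta n}+\frac\eta2\,\mathbb E\|\psi\|^2\le\frac{P\,w^\top\hat Hw+\Lambda}2\sqrt{\frac dn}.$$
Since $\ell\ge0$ and $\ell(0,y)\le1$, the risk of $u^w$ exceeds that of $w$ by at most the rejection probability. Finally $\mathbb E\hat H=H$, and conditioning on an event of probability at least $1/2$ at most doubles $\mathbb E\,w^\top\hat Hw$. This proves (a).

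*Setting (b).* Apply (9) to the matrices $\Psi_p/\sqrt{\Lambda_0d}$. By Theorem 1(iii) the empirical term vanishes, so the rejection probability is at most $\Lambda_1d/n$. Since $|w_*^\top x|\le1$ almost surely, Theorem 1(ii) and (10) give $\|u_*\|^2\le P(1+\lambda\|w_*\|^2)$ for $u_*=u^{w_*}$.

We use Theorem 1 of Bach and Moulines (2013) in the following form. Suppose that the features span a space of dimension $D$, that $\|\psi\|^2\le\Gamma$, and that $\xi=(y-\langle u_*,\psi\rangle)\psi$ satisfies $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq\mathbb E\psi\psi^\top$. Then least squares SGD, started at zero with step $1/(4\Gamma)$ and averaged over its first $n$ iterates, satisfies
$$\mathbb E\langle\bar u-u_*,\psi\rangle^2\le\frac4n\big(\sqrt D+\sqrt\Gamma\,\|u_*\|\big)^2.$$

In our case $D\le Pd$ and $\Gamma=9\Lambda_0d$. The conditions on $\xi$ follow from (10), because the conditional variance of $y$ is at most one and $\psi=0$ on rejected patterns. Rejected patterns add at most $\Lambda_1d/n$ to the squared error. This proves (b). ∎

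## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *Proc. FOCS*, 2010.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *Adv. in Neural Information Processing Systems*, 2013.

B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *Proc. STOC*, 2011.

A. Bordes, L. Bottou, and P. Gallinari. SGD-QN: Careful quasi-Newton stochastic gradient descent. *J. Machine Learning Research*, 10:1737–1754, 2009.

A. Bordes, L. Bottou, P. Gallinari, J. Chang, and S. A. Smith. Erratum: SGDQN is less careful than expected. *J. Machine Learning Research*, 11:2229–2240, 2010.

L. Bottou and O. Bousquet. The tradeoffs of large scale learning. In *Adv. in Neural Information Processing Systems*, 2008.

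M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proc. ITCS*, 2015.

S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. In *Proc. STOC*, 2008.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *Adv. in Neural Information Processing Systems*, 2013.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *J. Machine Learning Research*, 12, 2011.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Computer and System Sciences*, 68(2), 2004.

Z. Dvir, S. Saraf, and A. Wigderson. Breaking the quadratic barrier for 3-LCC's over the reals. In *Proc. STOC*, 2014.

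N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. In *Proc. COLT*, 2018.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

R. Kyng and P. Zhang. Hardness results for structured linear systems. In *Proc. FOCS*, 2017.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *Adv. in Neural Information Processing Systems*, 2016.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control and Optimization*, 30(4), 1992.

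M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In *Proc. STOC*, 2019.

D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *Proc. STOC*, 2004.

J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34(4), 1992.

W. Zhang, W. Gao, Y. Ye, and M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.
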